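\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{pro}{Proposition}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{dfn}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\V}{\mathcal V}
\newcommand{\G}{\mathcal G}
\newcommand{\dis}{\operatorname{dis}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle\!\langle #1,#2\rangle\!\rangle}

\begin{document}
\title{The Exact Network Constant of Distributed Composite Optimization
with Biased Communication Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study distributed stochastic composite optimization when the links add noise
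of magnitude $r_t=(t+1)^{-\kappa}$, $0<\kappa<1$, which need not have mean zero.
Yu, Ho, Yuan and Liu bounded the error of their method DSCMD-N for given
communication weights. We ask which weights are best. For the class of all
methods built from convex combinations and local proximal subgradient steps, we
prove that the minimax error on every strongly connected graph is
$(1+o(1))\,\sigma G\sqrt{2Dr_T}$. Here $G$ is the Lipschitz constant, $D$ is
the diameter of the constraint set, and $\sigma$ is an explicit graph parameter.
On an undirected graph, $\sigma$ is the largest mean distance to the median in a
Euclidean embedding that does not expand the \emph{square root} of the graph
metric. On such graphs, DSCMD-N itself comes within a factor $2$ of the optimum
when its time-varying weights let neighbors swap their states. Static symmetric
weights are governed instead by embeddings of the metric itself. On a path of
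$N$ agents, the best static weights have constant $N/4+O(1)$, while the best
time-varying weights have constant $\Theta(\sqrt N)$.
\end{abstract}

\section{Introduction}
Consensus-based optimization methods alternate between averaging the states of
neighbors and taking a local step \cite{NO}. When the links are exact, the effect
of the network is usually measured by the spectral gap of the weight matrix
\cite{DAW,NOR}, and the weights are chosen to mix quickly. When the links are
noisy, each unit of weight placed on a link also lets noise into the state.
Noise with mean zero averages out if the weights diminish \cite{SNS,RTM}.
Differential transmission is studied in \cite{SRRG}, and the regimes in which
communication noise dominates are studied in \cite{Mic}. Biased errors do not
average out. They have been analyzed in gradients \cite{NB,XLF} and in
centralized mirror steps \cite{SSKM}.

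Yu, Ho, Yuan and Liu \cite{YHYL} consider biased errors on the links. In their
method DSCMD-N, each agent has its own regularizer, the weights vary in time, and
the noise $r_t\xi_{ij}^t$ has a bounded second moment but an arbitrary mean. For
$r_t=(t+1)^{-\kappa}$ with $0<\kappa<1$, their Theorem~1 gives the rate
$O(T^{-\kappa/2})$ once the stepsize is tuned. In this range the link noise is
the dominant source of error. The constant in their bound is of order at least
$N^2$ on every graph with $N$ agents, and time variation enters it only as a
penalty.

We keep their method and treat the weights as a design variable. Three questions
arise. (i) On a given graph, what is the smallest error that any weights and
stepsizes can guarantee? (ii) Which property of the graph determines it?
(iii) When all links are always available, is it useful to vary the weights on
purpose? We answer them for the problem
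\begin{equation}\label{problem}
\operatorname*{minimize}_{x\in\X}\ F(x)=\frac1N\sum_{i=1}^NF_i(x),
\qquad F_i=f_i+\chi_i,
\end{equation}
where agent $i$ has stochastic subgradients of $f_i$ and handles $\chi_i$ by a
proximal step. The contributions are as follows.

(1) We determine the minimax error, including its leading constant, on every
strongly connected directed graph with link-dependent noise levels
(Theorem~\ref{exact}). The minimum is over all \emph{averaging methods}
(Definition~\ref{method}). This class contains DSCMD-N with arbitrary adaptive
weights and stepsizes, and also allows memory, relaying and repeated local steps.
The constant is a graph parameter $\sigma(\G)$. The lower bound comes from a
family of convex sets, one for each agent, from which no such method can escape
(Theorem~\ref{lower}).

(2) On every undirected graph, DSCMD-N approaches the constant $2\sigma(\G)$
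with no change to its update and with weights that satisfy the assumptions of
\cite{YHYL} (Theorem~\ref{upper} and Corollary~\ref{classes}). With unit noise
levels, $\sigma(\G)$ is at most the square root of the diameter. In particular,
a small spectral gap need not increase the leading term at all.

(3) Symmetric weights that are static, or whose self-weights are bounded below,
are governed by a second parameter $s(\G)\ge\sigma(\G)$ (Theorem~\ref{sym}). On
trees this covers all static doubly stochastic weights. On a path, time variation
improves the optimal error by a factor of order $\sqrt N$.

The lower bounds concern averaging methods. They are not information-theoretic,
and they do not apply to methods that encode their messages or use negative
weights. The origins of the tools we use are described in Remark~\ref{credit}.

\textbf{Notation and terminology:}
$\|\cdot\|$ is the Euclidean norm. A \emph{configuration} is a list
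$x=(x_1,\dots,x_N)$ of points in a Euclidean space. An $N\times N$ matrix acts on
it by $(Px)_i=\sum_j[P]_{ij}x_j$. We write
$\ip{x}{y}=\frac1N\sum_i\langle x_i,y_i\rangle$ and $|x|^2=\ip xx$. The
\emph{dispersion} of $x$ is
\[
\dis(x)=\min_m\frac1N\sum_{i=1}^N\|x_i-m\|.
\]
A minimizer can be chosen in $\conv\{x_1,\dots,x_N\}$, and we call it a
\emph{median}. The dispersion is a seminorm that vanishes exactly on constant
configurations. It satisfies $\dis(x)\le|x|$. For doubly stochastic $P$,
convexity gives $\dis(Px)\le\dis(x)$ and $|Px|\le|x|$.

\section{Problem setting and preliminaries}
Let $\G=(\V,E,\ell)$ be a strongly connected directed graph without loops on
$\V=\{1,\dots,N\}$, $N\ge2$. A link $(i,j)\in E$ carries messages from $j$ to $i$
and has a noise level $\ell_{ij}>0$. Let $d_{ij}$ be the least total level of a
path from $j$ to $i$, with $d_{ii}=0$. Put $\bar\ell=\max\ell_{ij}$ and
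$\Delta=\max d_{ij}$. We call $\G$ \emph{undirected} if $E$ and $\ell$ are
symmetric. The constants $D,G>0$ are fixed throughout, and the dimension $n$ is
arbitrary.

\begin{ass}\label{aprob}
The set $\X\subset\R^n$ is convex and compact, with diameter at most $D$. The
functions $f_i,\chi_i:\R^n\to\R$ are convex, with Lipschitz constants $G_f$ and
$G_\chi$, where $G_f+G_\chi\le G$. Conditionally on everything that precedes a
query at $y$, the answer $\tilde g_i(y)$ has its mean in $\partial f_i(y)$ and
second moment at most $G_f^2$. All agents start from the same given point of $\X$.
\end{ass}

We write $x^*$ for a solution of \eqref{problem} and put $F^*=F(x^*)$.

\begin{ass}\label{anoise}
A vector $x$ sent over $(i,j)$ in round $t\ge1$ arrives as $x+r_t\xi_{ij}^t$. The
sequence $\{r_t\}$ is positive and non-increasing, and
$\E[\|\xi_{ij}^t\|^2\mid\mathcal F_t]\le\ell_{ij}^2$. Here $\mathcal F_t$ records
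everything before the transmissions of round $t$, including the weights already
chosen. An agent reads its own state exactly, that is, $\xi_{ii}^t=0$.
\end{ass}

The model of \cite{YHYL} has $\ell_{ij}=\sqrt\nu$ and also permits
$\xi_{ii}^t\ne0$. Our lower bounds apply to that model as well, whereas our upper
bounds use $\xi_{ii}^t=0$. With the Euclidean mirror map, DSCMD-N is
\begin{align}
y_i^t&=\sum_{j=1}^N[P^t]_{ij}(x_j^t+r_t\xi_{ij}^t),\label{mix}\\
x_i^{t+1}&=\arg\min_{x\in\X}\Big\{\langle\tilde g_i(y_i^t),x\rangle+\chi_i(x)
+\frac1{2\alpha_t}\|x-y_i^t\|^2\Big\}.\label{step}
\end{align}
Remark~\ref{mirror} deals with the other mirror maps allowed in \cite{YHYL}. The
weights are subject to the usual condition.

\begin{ass}\label{aweights}
Each $P^t$ is doubly stochastic and supported on $E$ and the diagonal. For some
$\theta>0$, all diagonal entries and all positive entries are at least $\theta$.
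For some $B$, the links used in rounds $kB+1,\dots,(k+1)B$ form a strongly
connected graph for every $k\ge0$.
\end{ass}

\begin{lem}[\cite{NO}; see also {\cite[Lemma 1]{YHYL}}]\label{ergodic}
Under Assumption~\ref{aweights}, there are $\omega>0$ and $\gamma\in(0,1)$,
depending only on $N,\theta,B$, such that
$|[P^t\cdots P^\tau]_{ij}-1/N|\le\omega\gamma^{t-\tau}$ for all $t\ge\tau$.
\end{lem}

Our main lower bound holds for a much larger class than
\eqref{mix}--\eqref{step}.

\begin{dfn}\label{method}
In an \emph{averaging method}, each agent stores a list of vectors, which at
first contains only the starting point. In a round, it may send one stored vector
over each outgoing link, and it stores what it receives. It may then, any finite
number of times, store a convex combination of its vectors, or store the result
of \eqref{step} applied to one of its vectors with any positive stepsize. The
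output after $T$ rounds is a point of $\X$ in the convex hull of the vectors of
all agents. All choices may be random and may depend on the history of the whole
network.
\end{dfn}

The \emph{worst-case error} of a method is the supremum of
$\E F(\text{output})-F^*$ under Assumptions~\ref{aprob} and~\ref{anoise}. Let
$\mathcal E_T(\G)$ be its infimum over averaging methods with $T$ rounds.

We now define the two graph parameters. With $\phi$ ranging over configurations
and $h$ over $\R^N$, let
\begin{align}
s(\G)&=\max\{\dis(\phi):\ \|\phi_i-\phi_j\|^2\le\ell_{ij}+h_j-h_i
\ \text{ for all }(i,j)\in E\},\label{defs}\\
\sigma(\G)&=\max\{\dis(\phi):\ \|\phi_i-\phi_j\|^2\le d_{ij}+h_j-h_i
\ \text{ for all }i,j\in\V\}.\label{defsigma}
\end{align}
Both systems force $|h_i-h_j|\le\Delta$, and $N$ points can be placed
isometrically in $\R^{N-1}$. Hence the maxima are attained, and
$0<\sigma\le s<\infty$. Note that $\sigma(\G)=s(\overline\G)$, where
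$\overline\G$ is the complete directed graph with levels $d_{ij}$.

If $\G$ is undirected, adding the constraints for $(i,j)$ and $(j,i)$ shows that
we may take $h=0$. With unit levels, the constraints then read
$\|\phi_i-\phi_j\|\le d_{ij}$ for $s$ and $\|\phi_i-\phi_j\|\le\sqrt{d_{ij}}$ for
$\sigma$. The weights we use come from the dual problem.

\begin{lem}\label{dual}
There are $w_{ij}\ge0$, supported on $E$, such that $\sum_{i,j}w_{ij}\ell_{ij}=1$,
$\sum_jw_{ij}=\sum_jw_{ji}$ for every $i$, and
\begin{equation}\label{poincare}
\dis(x)^2\le s(\G)^2\sum_{i,j}w_{ij}\|x_i-x_j\|^2
\quad\text{for every configuration }x.
\end{equation}
The support of $w$ is strongly connected. If $\G$ is undirected, $w$ can be
chosen symmetric.
\end{lem}
\begin{proof}
Let $\mathcal C\subset\R^E$ consist of the vectors with entries
$(\|x_i-x_j\|^2+h_i-h_j)/\ell_{ij}$, where $h\in\R^N$ and $x$ is a configuration
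of any dimension with $\dis(x)\ge1$. This set is convex. Indeed, given $x,x'$ and
$a\in(0,1)$, put $x_i''=(\sqrt a\,x_i,\sqrt{1-a}\,x_i')$. Squared distances
combine linearly, and for all $m,m'$,
\[
\big(a\|x_i-m\|^2+(1-a)\|x_i'-m'\|^2\big)^{1/2}\ge a\|x_i-m\|+(1-a)\|x_i'-m'\|,
\]
so $\dis(x'')\ge1$.

By \eqref{defs} and scaling, $\mathcal C$ does not meet the open convex set of
vectors whose entries are all less than $s^{-2}$. Separating the two sets gives a
probability vector $p$ on $E$ with $\langle p,u\rangle\ge s^{-2}$ for all
$u\in\mathcal C$. Put $w_{ij}=p_{ij}/\ell_{ij}$. Since $h$ is free, we must have
$\sum w_{ij}(h_i-h_j)=0$ for all $h$, which is the balance condition.
Inequality~\eqref{poincare} follows by homogeneity.

By \eqref{poincare}, the support of $w$ is weakly connected. A balanced weakly
connected graph is strongly connected. In the undirected case, replace $w_{ij}$
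by $(w_{ij}+w_{ji})/2$.
\end{proof}

\section{Main error bounds}
We begin with the lower bound. In the hard problem, each agent is attracted to
its own line through the origin, and the lines are almost parallel. Write a point
of $\R^N$ as $(u,z)\in\R^{N-1}\times\R$, and call $z$ its \emph{height}. Given a
configuration $\phi$ in $\R^{N-1}$ and $c>0$, let $\Pi_i$ be the orthogonal
projection onto the line $S_i$ spanned by $(c\phi_i,1)$, and set
\begin{equation}\label{hard}
f_i=0,\qquad\tilde g_i=0,\qquad\chi_i(x)=G\|x-\Pi_ix\|.
\end{equation}
Then $F^*=0$ whenever $0\in\X$.

\begin{lem}\label{lines}
For the functions \eqref{hard}, the following hold.

(a) The minimizer of $\chi_i(x)+\|x-y\|^2/(2\alpha)$ over $\R^N$ lies on the
segment from $y$ to $\Pi_iy$.

(b) If $z\ge0$, then
$F(u,z)\ge Gcz\dis(\phi)\,(1+c^2\max_i\|\phi_i\|^2)^{-1/2}$.
\end{lem}
\begin{proof}
The minimizer in (a) keeps the component $\Pi_iy$ and shortens $y-\Pi_iy$ by
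$\min\{\alpha G,\|y-\Pi_iy\|\}$. For (b), the linear map
$(u,z)\mapsto u-cz\phi_i$ vanishes on $S_i$ and has norm
$(1+c^2\|\phi_i\|^2)^{1/2}$. Hence
$\chi_i(u,z)\ge G\|u-cz\phi_i\|(1+c^2\|\phi_i\|^2)^{-1/2}$. Now average over $i$.
\end{proof}

Projecting a unit vector of $S_k$ onto $S_i$ shortens it by about
$c^2\|\phi_i-\phi_k\|^2/2$. Before that can happen, the vector must travel from
agent $k$ to agent $i$, and on the way the noise can lengthen it by an amount
proportional to $d_{ik}$. Progress is thus quadratic in the Euclidean distance,
while the noise is linear in the graph distance. This is the source of the square
root in \eqref{defsigma}.

\begin{thm}\label{lower}
Suppose $\epsilon:=r_T\Delta/D\le1$. There are a problem in $\R^N$ and a noise
satisfying Assumptions~\ref{aprob} and~\ref{anoise} with the following property.
For every averaging method, every point $x$ in the convex hull of the vectors
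stored during the first $T$ rounds satisfies
\[
F(x)-F^*\ \ge\ e^{-5\epsilon}\,\sigma(\G)\,G\sqrt{2Dr_T}.
\]
\end{thm}
\begin{proof}
Let $(\phi,h)$ attain \eqref{defsigma}, with $\phi_i\in\R^{N-1}$ and $\phi_1=0$.
Adding two opposite constraints gives $\|\phi_i-\phi_k\|^2\le\Delta$. Put
$\rho=r_T/D$ and $c^2=2\rho/(1+\epsilon)$, and use the functions \eqref{hard}.
Let $v_i$ be the unit vector in the direction $(c\phi_i,1)$. It is the projection
of $(c\phi_i,1)$ onto the unit ball, so
$\|v_i-v_k\|\le c\|\phi_i-\phi_k\|\le1$. With
$q=\rho\|\phi_i-\phi_k\|^2\le\epsilon$, we obtain
\begin{equation}\label{angle}
\langle v_i,v_k\rangle\ge1-\frac q{1+\epsilon}\ge\frac1{1+q}\ge e^{-q}
\ge e^{-\rho(d_{ik}+h_k-h_i)}.
\end{equation}
Take $\X=\conv\{0,Dv_1,\dots,Dv_N\}$, which has diameter $D$, and start at $Dv_1$.
Let $M=\max_{i,k}(d_{ik}+h_k)$, and define
\[
a_{ik}=De^{\rho(d_{ik}+h_k-M)},\qquad
K_i=\conv\{av_k:\ k\in\V,\ a_{ik}\le a\le D\}.
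\]
We have $De^{-2\epsilon}\le a_{ik}\le D$. Each $K_i$ is a compact convex subset of
$\X$ that contains the starting point. We choose the noise so that every vector
stored by agent $i$ lies in $K_i$. Convex combinations preserve this property, so
two operations remain to be checked.

\emph{Local steps.} If $a_{ik}\le a\le D$, then
$\Pi_i(av_k)=a\langle v_i,v_k\rangle v_i$, and
$a_{ii}\le a\langle v_i,v_k\rangle\le D$ by \eqref{angle}. Thus
$\Pi_iK_i\subset K_i$. By Lemma~\ref{lines}(a), the unconstrained proximal step
from a point of $K_i$ stays in $K_i\subset\X$. It therefore coincides with
\eqref{step}, whatever the stepsize.

\emph{Transmissions.} Let $(i,j)\in E$. Since $d_{ik}\le d_{jk}+\ell_{ij}$, and
the exponential is increasing and $1$-Lipschitz on $(-\infty,0]$, we have
$a_{ik}-a_{jk}\le D\rho\ell_{ij}=r_T\ell_{ij}$. So each generator $av_k$ of $K_j$
is within distance $r_T\ell_{ij}$ of the generator $\max\{a,a_{ik}\}v_k$ of $K_i$.
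By convexity, every point of $K_j$ is within distance $r_T\ell_{ij}$ of $K_i$. In
rounds $t\le T$, let the link $(i,j)$ deliver the point of $K_i$ nearest to the
vector sent. Since $r_t\ge r_T$, this gives $\|\xi_{ij}^t\|\le\ell_{ij}$.

Finally, $c^2\|\phi_i\|^2\le2\epsilon$, so every point of $\conv\bigcup_iK_i$ has
height at least $De^{-2\epsilon}(1+2\epsilon)^{-1/2}$. By Lemma~\ref{lines}(b), its
error is at least
\[
\frac{GcD\sigma e^{-2\epsilon}}{1+2\epsilon}
=\frac{e^{-2\epsilon}\,\sigma G\sqrt{2Dr_T}}{(1+2\epsilon)\sqrt{1+\epsilon}}
\ge e^{-5\epsilon}\sigma G\sqrt{2Dr_T}.\qedhere
\]
\end{proof}

\begin{rmk}
In this example the oracles are exact, all $F_i$ share a minimizer, and each link
applies the same deterministic distortion in every round. The example does use the
agent-dependent regularizers of \cite{YHYL}. If one requires $\chi_i=0$ and all
stepsizes are at most $\bar\alpha$, the bound holds with an additive loss of
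$G^2\bar\alpha/2$. To see this, take $f_i(x)=\varphi(\|x-\Pi_ix\|)$, where
$\varphi(a)=a^2/(2\bar\alpha)$ for $a\le G\bar\alpha$ and
$\varphi(a)=Ga-G^2\bar\alpha/2$ otherwise. A gradient step from $y$ again ends on
the segment from $y$ to $\Pi_iy$, and $\varphi(a)\ge Ga-G^2\bar\alpha/2$.
\end{rmk}

We turn to upper bounds for DSCMD-N. Define the \emph{exposure} of a matrix to the
noise by
\[
\ex(P)=\frac1N\sum_{(i,j)\in E}[P]_{ij}\ell_{ij}.
\]
For $\mu\ge0$, define the convex function
$H_\mu(x)=\frac1N\sum_iF_i(x_i)-F^*+\mu G\dis(x)$. If $m$ is a median of $x$, the
Lipschitz property gives
\begin{equation}\label{outputs}
F(m)-F^*\le H_1(x),\qquad\frac1N\sum_{l=1}^NF(x_l)-F^*\le H_2(x).
\end{equation}
Put $V_t=\frac1N\sum_i\|x_i^t-x^*\|^2$, $Q_t(x)=|x|^2-|P^tx|^2$ and
$\delta_t=G\alpha_t+\bar\ell r_t$. The quadratic form $Q_t$ satisfies
$0\le Q_t(x)\le|x|^2$.

\begin{lem}\label{round}
Let Assumptions~\ref{aprob} and~\ref{anoise} hold. With doubly stochastic weights
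and deterministic stepsizes, DSCMD-N satisfies
\begin{align}
\E|x^{t+1}-P^tx^t|^2&\le\delta_t^2,\label{move}\\
2\alpha_t\E H_0(x^{t+1})&\le
\E\big[V_t-V_{t+1}-Q_t(x^t)+2Dr_t\ex(P^t)\big]+5\delta_t^2.\label{descent}
\end{align}
\end{lem}
\begin{proof}
Write $y^t=P^tx^t+r_t\zeta$, where $\zeta_i=\sum_j[P^t]_{ij}\xi_{ij}^t$. By
Jensen's inequality, $\E|\zeta|^2\le\bar\ell^2$ and
$\E\frac1N\sum_i\|\zeta_i\|\le\E\ex(P^t)$. The function
$\varphi_i=\langle\tilde g_i(y_i^t),\cdot\rangle+\chi_i$ has Lipschitz constant
$L_i=\|\tilde g_i(y_i^t)\|+G_\chi$, and $\E L_i^2\le G^2$. The proximal map of
$\alpha_t\varphi_i$ on $\X$ is nonexpansive, and it moves the point
$(P^tx^t)_i\in\X$ by at most $\alpha_tL_i$. Hence
$\|x_i^{t+1}-(P^tx^t)_i\|\le r_t\|\zeta_i\|+\alpha_tL_i$, and Minkowski's
inequality gives \eqref{move}.

Strong convexity of the objective in \eqref{step} gives
\begin{align*}
\|x_i^{t+1}-x^*\|^2
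&\le\|y_i^t-x^*\|^2-\|x_i^{t+1}-y_i^t\|^2
+2\alpha_t[\varphi_i(x^*)-\varphi_i(x_i^{t+1})]\\
&\le\|y_i^t-x^*\|^2+2\alpha_t[\varphi_i(x^*)-\varphi_i(y_i^t)]+\alpha_t^2L_i^2.
\end{align*}
The last bracket has expectation at most $\E[F_i(x^*)-F_i(y_i^t)]$. Since $P^t$
preserves the mean of a configuration and $\|(P^tx^t)_i-x^*\|\le D$,
\[
\E\frac1N\sum_i\|y_i^t-x^*\|^2
\le\E[V_t-Q_t(x^t)+2Dr_t\ex(P^t)]+r_t^2\bar\ell^2.
\]
Together these prove \eqref{descent} with $H_0(y^t)$ on the left and $\delta_t^2$
in place of $5\delta_t^2$. Finally, $\E|x^{t+1}-y^t|\le2\delta_t$, so replacing
$y^t$ by $x^{t+1}$ costs at most $4\alpha_tG\delta_t\le4\delta_t^2$.
\end{proof}

In \eqref{descent}, mixing gains $Q_t(x^t)$ and costs $2Dr_t\ex(P^t)$. We therefore
seek weights with the largest gain per unit of exposure. Group the rounds into
\emph{slots} $I_k=\{(k-1)b+1,\dots,kb\}$. A \emph{$(C,\Lambda)$-rule} of length $b$
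is a finitely supported distribution on tuples $(P_1,\dots,P_b)$ of doubly
stochastic matrices, supported on $E$ and the diagonal, such that
\begin{equation}\label{rule}
\E\sum_{a=1}^b\ex(P_a)\le C,\qquad
\E\big[|x|^2-|P_b\cdots P_1x|^2\big]\ge\frac{C}{\Lambda^2}\dis(x)^2
\quad\text{for all }x.
\end{equation}
At the start of each slot, its weights are drawn from this distribution,
independently of the past.

\begin{lem}\label{rules}
Let $\eta>0$. The following rules exist for all sufficiently small $C>0$, and
their realizations satisfy Assumption~\ref{aweights} with $B=1$.

(a) For any $\G$, there is a rule with $b=1$ and $\Lambda=(1+\eta)s(\G)$ that
consists of a single matrix. This matrix tends to $I$ as $C\to0$, and it is
symmetric if $\G$ is undirected.

(b) For undirected $\G$, there is a rule with $b=N-1$ and
$\Lambda=2(1+\eta)\sigma(\G)$.
\end{lem}
\begin{proof}
(a) Take $w$ from Lemma~\ref{dual}. Let $(Lx)_i=\sum_jw_{ij}(x_i-x_j)$ and
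$\bar w=\max_i\sum_jw_{ij}$. For small $\beta>0$, the matrix $P=I-\beta L$ is
doubly stochastic, and $\ex(P)=\beta/N=:C$. Put
$W=\frac1N\sum w_{ij}\|x_i-x_j\|^2$. Balance gives $2\ip x{Lx}=W$, and the
Cauchy--Schwarz inequality gives $|Lx|^2\le\bar wW$. By \eqref{poincare},
\[
|x|^2-|Px|^2\ge\beta(1-\beta\bar w)W\ge(1-\beta\bar w)\,C\dis(x)^2/s^2,
\]
which is enough for small $\beta$.

(b) Apply Lemma~\ref{dual} to $\overline\G$. This gives $w$ with
$\sum w_{ij}d_{ij}=1$ and $\dis(x)^2\le\sigma^2\sum w_{ij}\|x_i-x_j\|^2$. For small
$q>0$, select the pair $(i,j)$ with probability $qw_{ij}$, and select no pair with
the remaining probability. For a selected pair, let $j=p_0,p_1,\dots,p_k=i$ be a
shortest path. In round $a<k$ of the slot, agents $p_{a-1}$ and $p_a$ swap their
states. In round $k$, agents $p_{k-1}$ and $p_k$ average their states with weights
$1/2$. All other agents keep their states, and all other rounds use the identity.

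The total exposure is at most $2d_{ij}/N$. The product of these matrices replaces
$x_i$ and $x_j$ by their midpoint and permutes the list. It therefore lowers
$|x|^2$ by exactly $\|x_i-x_j\|^2/(2N)$, and the swaps need not be undone. So the
first expectation in \eqref{rule} is at most $2q/N$, and the second is at least
$q\dis(x)^2/(2N\sigma^2)$.

To meet Assumption~\ref{aweights}, replace every $P_a$ by $(1-\beta)P_a+\beta P_0$,
where $P_0$ is a fixed symmetric stochastic matrix whose support is $E$ together
with the diagonal. The second expectation in \eqref{rule} has the form
$\ip x{A_\beta x}$ for a symmetric matrix $A_\beta$ that is continuous in $\beta$
and annihilates constants. The matrix $A_0$ is positive definite on the orthogonal
complement of the constants. Hence, for small $\beta$, we have
$A_\beta\succeq A_0/(1+\eta)$, and the expected exposure is at most
$C:=2(1+\eta)q/N$. This proves \eqref{rule}.
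\end{proof}

\begin{thm}\label{upper}
Let Assumptions~\ref{aprob} and~\ref{anoise} hold, and let $\mu\in\{1,2\}$ and
$0<\eta\le1/2$. Run DSCMD-N with a $(C,\Lambda)$-rule of length $b$, where
$C\le\eta^2\Lambda^2/(10b)$. In slot $k$, use the stepsize
\[
\bar\alpha_k=\frac{C\sqrt{2D\bar r_k}}{\mu bG\Lambda},
\qquad\text{where }\ \bar r_k=r_{(k-1)b+1}.
\]
For $0\le k_0<k_1$, put $J=k_1-k_0$ and
$\hat x=\frac1{Jb}\sum_{t=k_0b+1}^{k_1b}x^{t+1}$. Then, with sums over
$k_0<k\le k_1$,
\[
\E H_\mu(\hat x)\le(1+3\eta)\,\frac{\mu\Lambda G}J\sum_k\sqrt{2D\bar r_k}
+\frac{D^2}{2Jb\,\bar\alpha_{k_1}}
+\frac{10b^2\bar\ell^2}{\eta J}\sum_k\frac{\bar r_k^2}{\bar\alpha_k}.
\]
\end{thm}
\begin{proof}
Fix a slot $I_k$ with first round $\tau$. Write $\alpha=\bar\alpha_k$,
$r=\bar r_k$ and $\delta=G\alpha+\bar\ell r$, so that $\delta_t\le\delta$ on $I_k$.
Define $\tilde x^\tau=x^\tau$ and $\tilde x^{t+1}=P^t\tilde x^t$. By \eqref{move}
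and Minkowski's inequality, $\E|x^t-\tilde x^t|^2\le b^2\delta^2$ for
$\tau\le t\le\tau+b$. Put $Y=\dis(x^\tau)$. Mixing does not increase the
dispersion, so
\begin{equation}\label{disslot}
\E\dis(x^{t+1})\le\E Y+b\delta,\qquad t\in I_k.
\end{equation}
Since $Q_t$ is positive semidefinite,
$Q_t(x^t)\ge(1-\eta)Q_t(\tilde x^t)-\eta^{-1}Q_t(x^t-\tilde x^t)$. The terms
$Q_t(\tilde x^t)$ telescope, and the weights of the slot are independent of
$x^\tau$. Thus \eqref{rule} gives
\begin{equation}\label{gain}
\sum_{t\in I_k}\E Q_t(x^t)\ge\frac{(1-\eta)C}{\Lambda^2}\E Y^2
-\frac{b^3\delta^2}\eta.
\end{equation}
Sum \eqref{descent} over the slot and use \eqref{disslot} and \eqref{gain}. The
terms in $\delta$ add up to at most
$5b\delta^2+4b^2\delta^2+b^3\delta^2/\eta\le10b^3\delta^2/\eta$. We obtain
\[
2\alpha\sum_{t\in I_k}\E H_\mu(x^{t+1})\le\E[V_\tau-V_{\tau+b}]+2DrC
+\E\Big[2\alpha b\mu GY-\frac{(1-\eta)C}{\Lambda^2}Y^2\Big]
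+\frac{10b^3\delta^2}\eta.
\]
The quadratic in $Y$ is at most
$(\alpha b\mu G\Lambda)^2/((1-\eta)C)=2DrC/(1-\eta)$. Divide by $2\alpha b$, and
use $(1-\eta)^{-1}\le1+2\eta$ and $\delta^2\le2G^2\alpha^2+2\bar\ell^2r^2$. This
gives
\[
\frac1b\sum_{t\in I_k}\E H_\mu(x^{t+1})\le\frac{\E[V_\tau-V_{\tau+b}]}{2\alpha b}
+(1+2\eta)\mu\Lambda G\sqrt{2Dr}
+\frac{10b^2}\eta\Big(G^2\alpha+\frac{\bar\ell^2r^2}\alpha\Big).
\]
The bound on $C$ implies $10b^2G^2\alpha/\eta\le\eta\mu\Lambda G\sqrt{2Dr}$. Now
sum over $k$. Since $0\le V_t\le D^2$ and $\bar\alpha_k$ is non-increasing, the
first terms on the right add up to at most $D^2/(2b\bar\alpha_{k_1})$. Dividing by
$J$ and using the convexity of $H_\mu$ completes the proof.
\end{proof}

The swap rule varies in time and uses very small self-weights. The next theorem
shows that symmetric weights need both features to do substantially better than
$s(\G)$.

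\begin{thm}\label{sym}
Let $\G$ be undirected, and let $\{P^t\}$ be symmetric matrices satisfying
Assumption~\ref{aweights}. Suppose that one of the following holds.

(a) All diagonal entries are at least $\lambda>0$, and
$\Gamma=\sqrt\lambda\,s(\G)$.

(b) $P^t$ does not depend on $t$, and $\Gamma=s(\G)-\frac12\sqrt{\bar\ell}$.

\noindent There are $r_*,K>0$, depending only on $\G,D,\theta,B$, with the
following property. If $r_T\le r_*$, then for any stepsizes there are a problem in
$\R^N$ and a noise satisfying Assumptions~\ref{aprob} and~\ref{anoise} such that
\[
F(x)-F^*\ge(1-K\sqrt{r_T})\,\Gamma G\sqrt{2Dr_T}
\]
for every $x$ in the convex hull of the DSCMD-N iterates $x_i^t$, $i\in\V$,
$t\le T+1$. In case (a), the problem does not depend on the weights.
\end{thm}
\begin{proof}
See Section~\ref{appsym}.
\end{proof}

\begin{rmk}\label{mirror}
The other mirror maps allowed in \cite{YHYL} do not avoid Theorems~\ref{lower}
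and~\ref{sym}. Assumption~4 there requires the Bregman divergence
$D_\Phi(a,\cdot)$ to be convex on $\R^n$ for every $a\in\R^n$. Put $a=\tau v$,
subtract $\Phi(a)$, divide by $|\tau|$, and let $\tau\to\pm\infty$. Both functions
$\pm\langle\nabla\Phi(\cdot),v\rangle$ are then convex. So $\nabla\Phi$ is affine,
and $D_\Phi(x,y)=\frac12\langle A(x-y),x-y\rangle$ with $A\succ0$ (compare
\cite{BB}).

Now take $n=2N-1$, and order orthonormal eigenvectors $e_1,\dots,e_n$ of $A$ by
eigenvalue. For each $k<N$, the span of $e_k$ and $e_{2N-k}$ contains a unit vector
with the same Rayleigh quotient as $e_N$. These vectors and $e_N$ span an
$N$-dimensional subspace on which $D_\Phi$ is a multiple of the squared Euclidean
distance. If $\X$ and the noise are placed in this subspace, the mirror step is
\eqref{step} with a rescaled stepsize.
\end{rmk}

\section{Optimal convergence rates}
Throughout this section, $r_t=(t+1)^{-\kappa}$ with $0<\kappa<1$, and the graph is
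fixed as $T\to\infty$. The \emph{network constant} of a method is
\[
\limsup_{T\to\infty}
\frac{\text{worst-case error after $T$ rounds}}{G\sqrt{2Dr_T}}.
\]

\begin{pro}\label{rates}
Run DSCMD-N as in Theorem~\ref{upper}.

(a) Let $\mu=1$, $k_1=\lfloor T/b\rfloor$ and $k_0=\lfloor(1-\eta)k_1\rfloor$, and
output a median of $\hat x$. Then the network constant is at most
$(1+3\eta)(1-\eta)^{-\kappa/2}\Lambda$.

(b) Let $\mu=2$, and let $\hat x_l^T=\frac1T\sum_{t=1}^Tx_l^t$ be the local outputs
used in \cite{YHYL}. Then, uniformly over problems and noises,
\[
\frac1N\sum_{l=1}^N\E F(\hat x_l^T)-F^*
\le\Big(\frac{4(1+3\eta)}{2-\kappa}+o(1)\Big)\Lambda G\sqrt{2Dr_T}.
\]
\end{pro}
\begin{proof}
For (b), take $k_0=0$ and $k_1=\lfloor T/b\rfloor$, so that
$\|\hat x_l-\hat x_l^T\|=O(1/T)$. In both parts $J$ is of order $T$. The last two
terms in Theorem~\ref{upper} are therefore $O(T^{\kappa/2-1})$ and
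$O(T^{-1}\sum_{t\le T}t^{-3\kappa/2})$. Both are $o(T^{-\kappa/2})$, because
$0<\kappa<1$. The average of $\sqrt{\bar r_k/r_T}$ is at most
$(1-\eta)^{-\kappa/2}+o(1)$ in (a), and it tends to $2/(2-\kappa)$ in (b). Now apply
\eqref{outputs}.
\end{proof}

We can now answer questions (i) and (ii).

\begin{thm}\label{exact}
For every strongly connected $\G$,
\[
\lim_{T\to\infty}T^{\kappa/2}\,\mathcal E_T(\G)=\sigma(\G)\,G\sqrt{2D}.
\]
\end{thm}
\begin{proof}
Theorem~\ref{lower} gives the lower bound. For the upper bound, an averaging method
on $\G$ can simulate one round of DSCMD-N on $\overline\G$ in $N^3$ rounds. It
forwards the $N(N-1)$ messages one at a time along shortest paths. By Minkowski's
inequality, the total noise on the message from $j$ to $i$ in simulated round $k$
has conditional root mean square at most $r_k'd_{ij}$, where
$r_k'=r_{(k-1)N^3+1}$. So Assumption~\ref{anoise} holds on $\overline\G$ with the
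sequence $\{r_k'\}$.

Use the static rule of Lemma~\ref{rules}(a) on $\overline\G$, for which
$\Lambda=(1+\eta)\sigma(\G)$. Apply Theorem~\ref{upper} with $\mu=1$,
$k_1=\lfloor T/N^3\rfloor$ and $k_0=\lfloor(1-\eta)k_1\rfloor$, and output a median
of $\hat x$. For $k_0<k\le k_1$ we have
$r_T\le r_k'\le((1-\eta)^{-\kappa}+o(1))r_T$. The two remainder terms are
$O(T^{\kappa/2-1}+T^{-3\kappa/2})=o(T^{-\kappa/2})$. The network constant is thus at
most $(1+3\eta)(1+\eta)(1-\eta)^{-\kappa/2}\sigma(\G)$. Let $\eta\to0$.
\end{proof}

Relaying requires an agent to hold a message apart from its own state. The next
result concerns the recursion \eqref{mix}--\eqref{step} itself.

\begin{cor}\label{classes}
Let $\G$ be undirected. Consider DSCMD-N under Assumption~\ref{aweights}, with
$\theta$ and $B$ independent of $T$, and with an output in the convex hull of the
iterates. The infimum of its network constant over stepsizes, outputs and the
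indicated weights satisfies the following bounds.
\begin{center}
\begin{tabular}{lcc}
\toprule
weights & lower bound & upper bound\\
\midrule
time-varying, possibly random & $\sigma$ & $2\sigma$\\
time-varying symmetric, self-weights $\ge\lambda$ $(0<\lambda<1)$
 & $\sqrt\lambda\,s$ & $s$\\
one fixed symmetric matrix & $s-\frac12\sqrt{\bar\ell}$ & $s$\\
\bottomrule
\end{tabular}
\end{center}
If the output is $\hat x_l^T$ for a uniformly chosen agent $l$, the same holds with
the upper bounds multiplied by $4$. If $\G$ is a tree, the word ``symmetric'' can be
omitted.
\end{cor}
\begin{proof}
The lower bounds are Theorems~\ref{lower} and~\ref{sym}. The upper bounds follow
from Lemma~\ref{rules} and Proposition~\ref{rates} as $\eta\to0$. A doubly
stochastic matrix puts equal weight on the two directions across any cut. In a tree
every edge is a cut, so the matrix is symmetric.
\end{proof}

\begin{pro}\label{examples}
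Let $\G$ be undirected with unit noise levels. Then $\sigma\le\sqrt\Delta$ and
$\sigma\le s\le\sqrt\Delta\,\sigma$. Moreover:

(a) For the path, $s=\lfloor N^2/4\rfloor/N$ and $\sigma=\Theta(\sqrt N)$, with
$\sigma\le\frac12\sqrt N$.

(b) For the square grid, $s=\Theta(N^{1/2})$ and $\sigma=\Theta(N^{1/4})$.

(c) For the hypercube, $s=\sigma=\frac12\sqrt{\log_2N}$.
\end{pro}
\begin{proof}
See Section~\ref{appex}.
\end{proof}

\begin{rmk}
This answers question (iii). On the path, every static matrix satisfying
Assumption~\ref{aweights} has network constant at least $N/4-1$, whereas the
infimum over time-varying weights is at most $\sqrt N$. Weights with constant
$O(\sqrt N)$ must use self-weights as small as $O(1/N)$. On the hypercube, in
contrast, static weights come arbitrarily close to the best averaging method.

The spectral gap does not predict these values. Join two cliques of size $N/2$ by
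one edge. Testing with the vector that is $\pm1$ on the two cliques shows that every
symmetric stochastic matrix on this graph has gap at most $4/N$. Yet $s\le3$. The
reason is that exposure is an average over agents, so a few links can carry much
more weight than the others at little cost. A bottleneck can still enlarge the
remainder terms of Theorem~\ref{upper}, which we have not optimized.
\end{rmk}

\begin{rmk}
We compare with \cite[Theorem 1]{YHYL}, for $\nu=1$ and with the objective
normalized as in \eqref{problem}. With the best stepsize of the form
$a(t+1)^{-\kappa/2}$, that theorem gives a network constant of order
$N/\sqrt{1-\gamma}$, where $\gamma=(1-\theta/(4N^2))^{1/B}$. This is of order at
least $N^2$, against $2\sigma\le2\sqrt N$ here.

Their bound holds for arbitrary admissible weights and at each agent. Ours needs
weights designed from the graph, and shared randomness for the swap rule. It can be
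made to hold at each agent by one final exchange. Forward the $\hat x_i$ to one
agent, forward a median of the received vectors to everyone, and project onto $\X$.
Each forwarding has mean error at most $\Delta r_T$. The point $m_l$ obtained by
agent $l$ therefore satisfies
$\E\frac1N\sum_i\|\hat x_i-m_l\|\le\E\dis(\hat x)+3\Delta r_T$. Hence
$\E F(m_l)-F^*\le\E H_1(\hat x)+3G\Delta r_T$, and the network constant is unchanged.
\end{rmk}

\begin{rmk}\label{credit}
Several ingredients come from earlier work. Duality between edge weights under a
linear budget and Euclidean embeddings is due to Sun, Boyd, Xiao and Diaconis
\cite{SBXD} and to G\"oring, Helmberg and Wappler \cite{GHW}. See \cite{Naor} for
general metrics and \cite{LTW} for balanced weights on directed graphs.
Lemma~\ref{dual} is a first-moment version of this duality. That an average budget
overcomes bottlenecks is known for Markov chains \cite{OZ}. Routing a well-connected
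graph through a given one is the idea of expander flows \cite{ARV}, and averaging
with distant partners to save transmissions is the idea of geographic gossip
\cite{DSW,BDTV}. Slow progress of projections between nearly parallel lines is
classical \cite[Chapter 9]{Deu}. Errors that hold an iterate in place are used for
centralized lower bounds in \cite{SSKM}. The new steps here are the invariant sets
in Theorem~\ref{lower}, the exact match between that bound and the dual weights, and
Theorem~\ref{sym}.
\end{rmk}

\section{Conclusion}
Under biased link noise that decays like $t^{-\kappa}$ with $0<\kappa<1$, the
minimax error of averaging methods is $(1+o(1))\,\sigma(\G)G\sqrt{2Dr_T}$ on every
strongly connected graph. On undirected graphs, DSCMD-N comes within a factor $2$
of this value by swapping states. Static weights can lose a factor of order
$\sqrt N$. We have not determined the exact constant in $[\sigma,2\sigma]$ for
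DSCMD-N without relaying, nor the best constant for static nonsymmetric weights on
graphs with cycles.

\section{Appendix}
\subsection{Proof of Theorem~\ref{sym}}\label{appsym}
\begin{proof}
Write $r=r_T$. Constants in $O(\cdot)$ depend only on $\G,D,\theta,B$, and $r$ is
small in terms of these.

\emph{Step 1: a test configuration.} The diagonal of $P^t$ is positive, so
$I+P^t\succ0$. We find $\psi$ in $\R^{N-1}$ with
\begin{equation}\label{test}
\dis(\psi)\ge\Gamma,\qquad
\ip\psi{(I-P^t)(I+P^t)^{-1}\psi}\le\tfrac14\ex(P^t)\quad\text{for all }t.
\end{equation}
Let $\phi$ attain \eqref{defs} with $h=0$. For $P=P^t$,
\[
\ip\phi{(I-P)\phi}=\frac1{2N}\sum_{i,j}[P]_{ij}\|\phi_i-\phi_j\|^2\le\tfrac12\ex(P).
\]
In case (a), Gershgorin's theorem gives $I+P\succeq2\lambda I$, so
$\psi=\sqrt\lambda\,\phi$ satisfies \eqref{test}. In case (b), take
$\psi=\frac12(I+P)\phi$. The form in \eqref{test} then equals
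$\frac14\ip\phi{(I-P)(I+P)\phi}\le\frac12\ip\phi{(I-P)\phi}$. Also
$\|\psi_i-\phi_i\|\le\frac12\sqrt{\bar\ell}$, so \eqref{test} holds again.
Translation does not affect \eqref{test}, so we assume $\psi_1=0$. Put
$R=\max_{i,j}\|\psi_i-\psi_j\|$, which is $O(1)$.

\emph{Step 2: the problem and the noise.} Use \eqref{hard} with the configuration
$\psi$ and $c^2=2r/D$. Let $v_i=(c\psi_i,1)$, and let $\mathcal K$ be the convex cone
generated by the $v_i$. Put $D'=D(1+c^2R^2)^{-1/2}=D-O(r)$ and
\[
\X=\conv\{0,D'v_1,\dots,D'v_N\}=\{(u,z)\in\mathcal K:\ z\le D'\}.
\]
This set has diameter at most $D$. Start at $z_0v_1=(0,z_0)$, where $z_0=D-\sqrt r$.
Write $x_i^t=(u_i^t,z_i^t)$ and $\bar z^t=\frac1N\sum_iz_i^t$. Call round $t\le T$
\emph{active} if $\bar z^t\le z_0$, and \emph{quiet} otherwise. In an active round,
each link $(i,j)$ adds the vector $(0,r\ell_{ij})$. In a quiet round there is no
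noise. This satisfies Assumption~\ref{anoise}.

We analyze the recursion with the constraint $x\in\X$ dropped from \eqref{step}.
For small $r$ we have $\langle v_i,v_k\rangle>0$, so
$\Pi_i\mathcal K\subset\mathcal K$. By Lemma~\ref{lines}(a), the iterates stay in
$\mathcal K$. We will show that
\begin{equation}\label{claim}
|z_i^t-z_0|=O(r)\qquad\text{for all }i\in\V,\ t\le T+1.
\end{equation}
Then all iterates lie in $\X$, so they are the iterates of DSCMD-N, and
Lemma~\ref{lines}(b) proves the theorem.

\emph{Step 3: two monotone quantities.} A proximal step of agent $i$ does not
increase the distance to any point of $S_i$. Hence $|x^{t+1}|\le|x^t|$ in a quiet
round. Now consider an active round in which all $z_i^t\le D-r\bar\ell$. Write
$x=x^t$, $P=P^t$ and $v=(v_1,\dots,v_N)$. Maximizing over $x$ in an eigenbasis of
$P$, and using \eqref{test}, we get
\begin{align*}
|Px-2Dv|^2-|x-2Dv|^2&=-\ip x{(I-P^2)x}+4D\ip x{(I-P)v}\\
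&\le4D^2\ip v{(I-P)(I+P)^{-1}v}\le D^2c^2\ex(P)=2Dr\ex(P).
\end{align*}
The noise raises the height at agent $i$ by $n_i=r\sum_{j\ne i}[P]_{ij}\ell_{ij}$,
to a value at most $D$. This lowers the squared distance to $2Dv_i$ by at least
$2Dn_i$. The mean of $2Dn_i$ is $2Dr\ex(P)$. Therefore
$|x^{t+1}-2Dv|\le|x^t-2Dv|$.

\emph{Step 4: proof of \eqref{claim}.} Suppose that $z_i^\tau\le D-r\bar\ell$ for
all $i$ and all $\tau\le t$. This holds for $t=1$. A point $(u,z)\in\mathcal K$
satisfies $\|u-cz\psi_i\|\le czR$, and $\Pi_i$ changes its height by
$c\langle\psi_i,u-cz\psi_i\rangle/\|v_i\|^2$. For $z\le D$, this is at most
$c^2R^2D=2R^2r$ in absolute value. Hence $z^{\tau+1}=P^\tau z^\tau+O(r)$ entrywise
for $\tau\le t$. The initial heights are equal, so Lemma~\ref{ergodic} gives
\begin{equation}\label{close}
|z_i^{\tau+1}-\bar z^{\tau+1}|=O(r),\qquad
|\bar z^{\tau+1}-\bar z^\tau|=O(r),\qquad\tau\le t.
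\end{equation}

Let $t_0$ be the least index such that rounds $t_0,\dots,t$ are all of the same
type. Either $t_0=1$, or $z_0$ lies between $\bar z^{t_0-1}$ and $\bar z^{t_0}$. By
\eqref{close}, $z_i^{t_0}=z_0+O(r)$ for all $i$. Also $\|u_i^{t_0}\|=O(\sqrt r)$.
Thus
\[
|x^{t_0}|=z_0+O(r),\qquad|x^{t_0}-2Dv|=2D-z_0+O(r).
\]
If these rounds are quiet, Step~3 gives $\bar z^{t+1}\le|x^{t+1}|\le z_0+O(r)$, and
\eqref{close} gives $\bar z^{t+1}\ge\bar z^t-O(r)\ge z_0-O(r)$. If they are active,
Step~3 gives $2D-\bar z^{t+1}\le|x^{t+1}-2Dv|\le2D-z_0+O(r)$, and \eqref{close}
gives $\bar z^{t+1}\le z_0+O(r)$.

In both cases $z_i^{t+1}=z_0+O(r)$, with a constant independent of $t$ and of the
stepsizes. Since $z_0=D-\sqrt r$, this is at most $\min\{D',D-r\bar\ell\}$ for small
$r$. The induction continues, and \eqref{claim} follows.
\end{proof}

\subsection{Proof of Proposition~\ref{examples}}\label{appex}
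\begin{proof}
Take $h=0$ throughout. Every configuration satisfies
\begin{equation}\label{pairs}
\dis(\phi)\le\frac1{N^2}\sum_{i,j}\|\phi_i-\phi_j\|\le2\dis(\phi).
\end{equation}
This gives $\sigma\le N^{-2}\sum_{i,j}\sqrt{d_{ij}}\le\sqrt\Delta$. If $\phi$ is
feasible for $s$, then $\|\phi_i-\phi_j\|^2\le d_{ij}^2\le\Delta d_{ij}$. So
$\phi/\sqrt\Delta$ is feasible for $\sigma$, and $s\le\sqrt\Delta\,\sigma$.

On the path, the vectors $\phi_i=e_1+\dots+e_i$, built from an orthonormal basis,
satisfy $\|\phi_i-\phi_j\|^2=d_{ij}$. The direct sum of two such maps does the same
on the grid. For these two graphs, \eqref{pairs} shows that $\sigma$ is within a
factor $2$ of $N^{-2}\sum\sqrt{d_{ij}}$, which gives the stated orders.

Let $o$ be a middle vertex of the path. Using $\phi_o$ as a center gives
$s\le\frac1N\sum_id_{io}=\lfloor N^2/4\rfloor/N$, with equality for $\phi_i=i$. It
also gives $\sigma\le\frac1N\sum_i\sqrt{d_{io}}\le\frac12\sqrt N$. For the grid,
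$s\le\Delta\le2\sqrt N$, and the standard embedding in the plane shows that this
order is attained.

For the hypercube $\{0,1\}^k$, the identity embedding is feasible for $\sigma$. By
symmetry and convexity, the center of the cube is a median, so
$\sigma\ge\sqrt k/2$. Conversely, let $\phi$ be feasible for $s$, and let $i$ be a
uniform vertex. The Poincar\'e inequality on the cube gives
\[
\dis(\phi)^2\le\E\|\phi_i-\E\phi_i\|^2
\le\frac14\sum_{a=1}^k\E\|\phi_i-\phi_{i\oplus e_a}\|^2\le\frac k4.
\]
Hence $s\le\sqrt k/2$.
\end{proof}

\end{document}
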